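\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{Whittle Indexability of User Association\\ Under Oblivious and Reactive Jammers With Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users arriving at a wireless network must be assigned to base stations (BSs) whose channels may be jammed. Chine, Jagtiani, Nalavade and Kasbekar showed that this problem is Whittle indexable when jamming is independent across slots, at most one user arrives per slot, costs are linear, and each BS could carry all the traffic alone. We prove indexability for jammers with arbitrary memory, provided that they do not react to the BSs and that past channel capacities are observed. The result allows several channels, convex holding costs, overloaded BSs, and bounded i.i.d.\ batches whose sizes are learned after assignment. It holds for every discount factor, and for the average cost if a period with service and no arrivals always has probability bounded away from zero. We then treat reactive jammers in a continuous-time model with single arrivals and a finite user cap. Here the jammer is an observed finite Markov chain whose rates depend on whether the BS is busy, and which is irreducible when the BS is empty. We prove that indexability holds for all arrival rates, caps, and state-dependent service and holding cost rates if and only if a brief transmission never increases a mean hitting time of the jammer. For an on--off jammer, indexability for all rates and caps holds exactly when jamming bursts end at least as fast on a busy channel as on a silent one.
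\end{abstract}

\section{Introduction}
A user association rule selects a base station (BS) for each user that enters a wireless network. A good rule weighs the backlog of a BS against the service that it is likely to deliver. Under a jamming attack, this service depends on the attacker. Practical jammers emit bursts, follow duty cycles, sweep across frequencies, or listen to the channel and respond to what they hear \cite{pirayesh}. In each case the recent past helps to predict the near future.

The Whittle index \cite{whittle} condenses the state of a BS into one number, and an arrival is sent to the BS with the smallest number. The index is defined only if the problem is \emph{indexable}: when a BS is taxed for turning users away, a higher tax must never make it switch from accepting to rejecting.

Chine \emph{et al.} \cite[Theorem 2]{chine} established indexability for jamming that is independent across slots. They assume Bernoulli arrivals, linear costs, and an arrival rate below the service rate of every single BS, and they leave open the case of multiple channels and multiple arrivals per slot. Their argument compares policies described by one threshold. When the jammer has memory, there is a threshold for each jammer state, and all these thresholds must be shown to move in the same direction as the tax grows.

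This paper makes three contributions.
\begin{enumerate}
\item \emph{Oblivious jammers} (Theorem~\ref{th:obl}). Suppose that the jammer does not react to the BSs and that past capacities are observed. Then the problem is indexable for convex holding costs and bounded i.i.d.\ batches whose sizes are learned after assignment. We assume no bound on the load, and no stationarity or finite memory of the jammer. The average cost case uses one more hypothesis, (H2) below, which holds in the model of \cite{chine} for every arrival probability $p\in(0,1)$. Multiple channels are covered. So are multiple arrivals per slot, assigned either as a batch or one by one as they appear.
\item \emph{Reactive jammers} (Theorem~\ref{th:react}). In a continuous-time model with single arrivals and a finite cap, we consider observed finite-state jammers that sense whether the BS is busy and are irreducible when it is empty. We determine exactly which of them give an indexable problem for all rates, caps and state-dependent linear costs. In this model an arbitrarily weak reaction can destroy indexability (Corollary~\ref{cor:two}).
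\item \emph{Exact indices} (Section~\ref{sec:comp}). For a finite-state oblivious environment, each average cost index is obtained from finitely many linear systems. For the model of \cite{chine}, we give a formula in place of the iteration and interpolation used there.
\end{enumerate}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} sets up the oblivious model. Sections~\ref{sec:stab} and~\ref{sec:dpe} bound the backlog and establish the dynamic programming equation (DPE). Section~\ref{sec:struct} contains the main inequality, from which Sections~\ref{sec:thr} and~\ref{sec:ind} deduce threshold behavior and indexability. Section~\ref{sec:comp} computes the indices, Section~\ref{sec:react} treats reactive jammers, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
A survey of restless bandits is given in \cite{review}. In \cite{nino}, indexability was proved for admission control of birth--death queues. That work established the use of positive marginal workloads and of the adaptive-greedy algorithm for such problems, and we use both ideas. Processor sharing queues were treated in \cite{ps}. In \cite{chadaga}, indexability was studied for dispatching with outdated backlog information and i.i.d.\ service. Markov environments appear in \cite{opp} and \cite{duran}, where the action is to serve a queue. In contrast, we control admissions, and our environment may have unbounded memory or may react to the queue.

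The optimality of threshold rules for admission control is classical, also with random input sizes \cite{johansen} and random environments \cite{helm}; see \cite{koole}. We do not claim it as new. The dependence of thresholds on the parameters of Markovian queues was studied in \cite{cil} by propagating inequalities through the DPE. Our proof for oblivious jammers instead uses the lattice exchange argument of Topkis \cite{topkis}. The sample path inequality behind it is a form of the multimodularity known from open-loop admission control \cite{hajek,altman}. The additional step here is to label batches in order of admission. This makes \emph{feedback} policies a lattice, even though different policies observe different batches.

The closest works are \cite{singh}, \cite{nalavade} and \cite{chine}, which prove indexability of user association with single packets, with files of random size, and with memoryless jamming, respectively. In all three, capacities are i.i.d.\ across slots and the state of a BS is its backlog alone. We know of no earlier indexability result for this problem under jamming with memory.

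\section{System Model and Problem Formulation}\label{sec:model}
There are $K$ BSs, and slots are numbered $n=0,1,\ldots$. In slot $n$, BS $i$ can serve $S^i_n\in\{0,\ldots,M\}$ users, summed over all its channels. Let $\varsigma_n\in\{0,1\}$ indicate the arrival of a batch of users. The \emph{environment} $J_n$ lies in a countable set $\mathcal J$ and is known at the start of slot $n$. Given the past and the current decisions, the law of $(S^1_n,\ldots,S^K_n,\varsigma_n,J_{n+1})$ depends only on $J_n$, and this vector is observed at the end of the slot. We then call the jamming \emph{oblivious}. We write $\PP_j$ and $\E_j$ when $J_0=j$, and put $p(j)=\PP_j(\varsigma_0=1)$.

Batch sizes are i.i.d.\ copies of a random variable $A\in\{1,\ldots,\bar A\}$, independent of the above process. The size of a batch is learned after it is assigned. At the start of slot $n$, the controller chooses $u^i_n\in\{0,1\}$ with $\sum_iu^i_n=1$. If $A^{(n)}$ is the size of the batch in that slot, the backlogs obey
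\begin{equation}\label{eq:dyn}
X^i_{n+1}=(X^i_n-S^i_n)^++u^i_n\varsigma_nA^{(n)}.
\end{equation}
BS $i$ pays $c_i(X^i_n,J_n)$ in slot $n$, and the total discounted or long-run average cost is to be minimized.

Following \cite{whittle}, we require only that $\varsigma_n(\sum_iu^i_n-1)$ vanish on average, and attach a multiplier $\lambda$ to this constraint. The environment is uncontrolled, so the problem splits into one Markov decision process per BS. Dropping $i$, its cost in slot $n$ is
\begin{equation}\label{eq:cost}
c(X_n,J_n)+\lambda\varsigma_n(1-u_n).
\end{equation}
Thus $\lambda$ is a tax per rejected batch. If $p(j)\equiv p$, it is equivalent to a tax $p\lambda$ per passive slot, which is the convention of \cite{chine}. We use two hypotheses.
\begin{itemize}
\item[(H1)] Each $c(\cdot,j)$ is convex and non-decreasing with $c(0,j)=0$, and $\bar c(x)=\sup_jc(x,j)$ is bounded by a polynomial. There is $C>0$ such that $c(1,j)\ge C$ whenever $\PP_j(S_0\ge1)>0$.
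\item[(H2)] There are an integer $L$ and $\epsilon>0$ such that, from every $j$, with probability at least $\epsilon$ the next $L$ slots contain no arrival and at least one slot with $S_n\ge1$.
\end{itemize}
Hypothesis (H2) puts no bound on the ratio of arrival rate to service rate. The model includes the following cases.

\emph{Memoryless jamming.} If $\mathcal J$ is a single point, $A\equiv1$, $c(x)=Cx$, and $S_n$ is a mixture of two binomial variables, we recover \cite{chine}. For $p\in(0,1)$, (H2) holds with $L=1$ and $\epsilon=(1-p)\PP(S_0\ge1)$.

\emph{Arbitrary memory.} Let the set of jammed channels follow any process of known law that is unaffected by the decisions. It may be hidden, non-stationary, and correlated across channels and BSs. Take $J_n$ to be the record of past capacities, arrival indicators and discrete sensing outputs. This presumes that capacities are measured also at an empty BS. Suppose that arrivals are Bernoulli with $p<1$ and independent of the channels, and that $S_n\ge1$ has conditional probability at least $r>0$ even under jamming. Then (H2) holds with $L=1$ and $\epsilon=(1-p)r$, whatever the jammer does.

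\emph{Several users assigned separately.} In the previous example, let the numbers of users per slot instead be i.i.d.\ with support $\{0,\ldots,a\}$. Let each user be assigned as it appears, before it is known whether another will follow. Split a slot into one service step and $a$ arrival steps, with $S_n=0$ and $c=0$ in the arrival steps. Treating the steps as slots, (H1) is preserved and (H2) holds with $L=a+1$.

A \emph{decision state} is a pair $(x,j)$ with $p(j)>0$. In \eqref{eq:g} below we define the advantage $g_\lambda(x,j)$ of accepting over rejecting. We call the problem \emph{indexable} if each decision state has a finite number $W(x,j)$, its \emph{Whittle index}, such that $g_\lambda(x,j)$ has the sign of $\lambda-W(x,j)$ for all $\lambda$. The passive set $\{g_\lambda\le0\}$ then shrinks from all decision states to the empty set as $\lambda$ increases, as required in \cite{whittle,chine}. In addition, each state has exactly one point of indifference.

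\section{Stability Analysis}\label{sec:stab}
An overloaded BS is not stable under every policy. We show instead that optimal policies keep the backlog bounded. Hypotheses (H1) and (H2) are in force through Section~\ref{sec:comp}, unless we say otherwise.

Let $V^\alpha_T(x,j)$ be the least expected cost \eqref{eq:cost} over $T$ slots with discount factor $\alpha\in(0,1]$, and let $V^\alpha=V^\alpha_\infty$ for $\alpha<1$. These values are finite by (H1). As costs are bounded below and there are two actions, the Bellman equations hold and their minimizers are optimal \cite{puterman}. Let $\sigma_k$ be the $k$th slot with $S_n\ge1$ and put $\ell=L/\epsilon$. By (H2) and the strong Markov property, $\E_j[\sigma_k+1]\le k\ell$.

\begin{lemma}\label{lem:bounds}
The following hold for all $(x,j)$ and $\lambda$.
\begin{itemize}
\item[(a)] $V^\alpha_T(x+1,j)-V^\alpha_T(x,j)\ge C\sum_{k=1}^{\lfloor x/M\rfloor+1}\E_j[\alpha^{\sigma_k}\ind\{\sigma_k<T\}]$.
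\item[(b)] $0\le V^\alpha(x,j)-V^\alpha(0,j)\le(\bar c(x)+|\lambda|)\ell x$ for $\alpha<1$.
\item[(c)] For $\alpha=1$ and $T<\infty$, an optimal policy started at $(x,j)$ keeps $X_0,\ldots,X_T$ below a constant that does not depend on $T$ or $j$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Let a BS started at $x$ copy the optimal decisions of one started at $x+1$, with the same environment and batches. Both pay the same tax. The backlogs differ by $0$ or $1$, and by $1$ in slot $n$ if $S_0+\cdots+S_{n-1}\le x$. This is the case for $n=\sigma_k$ with $k\le\lfloor x/M\rfloor+1$. In each such slot the costs differ by at least $C$, by (H1).

(b) The lower bound follows from (a). For $x\ge1$, reject in all slots before $\tau=\sigma_x+1$ and act optimally afterwards. Then $X_\tau=0$. Compare this policy with the optimal policy from $(0,j)$ in the same environment. Before $\tau$ it pays at most $\bar c(x)+|\lambda|$ more per slot. From $\tau$ on it pays no more in expectation, by (a). Finally, $\E_j\tau\le\ell x$.

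(c) Fix an integer $k_0>2|\lambda|/C$. If $T'\ge2k_0\ell$, Markov's inequality gives $\PP_j(\sigma_{k_0}<T')\ge1/2$ for all $j$. By (a), the increments of $V^1_{T'}$ exceed $|\lambda|$ at all levels from $k_0M$ upward. So an optimal policy admits nothing at levels from $(k_0+1)M$ upward, except possibly in the last $2k_0\ell+1$ slots. The backlog grows by at most $\bar A$ per slot, and the claim follows.
\end{IEEEproof}

\section{Dynamic Programming Equation}\label{sec:dpe}
The environment need not be recurrent, so we let the constant in the DPE depend on $j$. For $\alpha\in(0,1]$, consider
\begin{align}
V(x,j)+\eta(j)&=c(x,j)+\lambda p(j)+\alpha\E_jV((x-S_0)^+,J_1)-p(j)\,g(x,j)^+,\label{eq:dpe}\\
g(x,j)&=\lambda-\alpha\E_j\big[V((x-S_0)^++A,J_1)-V((x-S_0)^+,J_1)\,\big|\,\varsigma_0=1\big].\label{eq:g}
\end{align}
The last term of \eqref{eq:dpe} is zero if $p(j)=0$. The right side of \eqref{eq:dpe} is the minimum of the costs of the two actions, and $p(j)g$ is the cost of rejecting minus that of accepting. A stationary policy is \emph{greedy} if it accepts where $g>0$ and rejects where $g<0$.

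Adding a function of $j$ to $V$ does not change $g$. Thus for $\alpha<1$, the function $\bar V^\alpha(x,j)=V^\alpha(x,j)-V^\alpha(0,j)$ solves \eqref{eq:dpe} with a suitable $\eta$. We denote its advantage by $g^\alpha_\lambda$. Call $V$ \emph{regular} if $V(0,\cdot)=0$, $\sup_j|V(x,j)|<\infty$ for each $x$, and $\inf_j[V(x+1,j)-V(x,j)]\to\infty$ as $x\to\infty$.

\begin{lemma}\label{lem:dpe}
For $\alpha=1$, equation \eqref{eq:dpe} has exactly one regular solution $V_\lambda$. It is the pointwise limit of $\bar V^\alpha$ as $\alpha\uparrow1$. Its advantage $g_\lambda=g^1_\lambda$ is the pointwise limit of $g^\alpha_\lambda$, is continuous in $\lambda$, and satisfies
\begin{equation}\label{eq:coerc}
g_\lambda(x,j)\le\lambda-C\max(1,\lfloor x/M\rfloor).
\end{equation}
The expected cost of a greedy policy over $T$ slots exceeds $V^1_T(x,j)$ by at most a constant independent of $T$ and $j$. In particular, greedy policies minimize the average cost.
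\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:bounds}(b) and a diagonal argument, every sequence $\alpha\uparrow1$ has a subsequence along which $\bar V^\alpha$ converges pointwise. The expectations in \eqref{eq:dpe} and \eqref{eq:g} converge by bounded convergence. The equation at $x=0$ then shows that $\eta$ converges to a bounded function. So the limit $V$ solves \eqref{eq:dpe} with $\alpha=1$. It obeys the bounds of Lemma~\ref{lem:bounds}(b), and Lemma~\ref{lem:bounds}(a) gives $V(x+1,j)-V(x,j)\ge C(\lfloor x/M\rfloor+1)$. Hence $V$ is regular and \eqref{eq:coerc} holds.

Let $(V,\eta)$ and $(V',\eta')$ be regular solutions with greedy policies $u$ and $u'$, and transition operators $P^u$ and $P^{u'}$. The difference $D=V-V'$ satisfies
\[
P^uD\le D+\eta-\eta'\le P^{u'}D .
\]
In a common environment, run $X'$ from $x'$ under $u'$ and $X$ from $x$ under $u$. By regularity, both policies reject above some level, so both backlogs stay below some integer $b$. Thus $D(X'_n,J_n)-D(X_n,J_n)$ is a bounded submartingale. By (H2), each block of $bL$ slots ends with both backlogs zero with conditional probability at least $\epsilon^b$. Stopping at the first such time gives $D(x',j)\le D(x,j)$. As $x$ and $x'$ are arbitrary, $D(x,j)=D(0,j)=0$, and then $\eta=\eta'$.

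Uniqueness gives convergence of the whole family $\bar V^\alpha$. The bounds on $V_\lambda$ are locally uniform in $\lambda$, so the same compactness argument gives continuity in $\lambda$.

Finally, iterating \eqref{eq:dpe} shows that the expected cost of any policy over $T$ slots is at least
\[
V_\lambda(x,j)+\E_j\sum_{n<T}\eta(J_n)-\E_jV_\lambda(X_T,J_T),
\]
with equality for a greedy policy. The first two terms do not depend on the policy. The last expectation is non-negative for a greedy policy, and it is bounded uniformly in $T$ and $j$ for an optimal $T$-slot policy, by Lemma~\ref{lem:bounds}(c).
\end{IEEEproof}

If $J_n$ is finite and irreducible, adding to $V_\lambda$ a solution of the Poisson equation for $\eta$ makes $\eta$ constant. So $g_\lambda$ is then the advantage in the usual average cost DPE.

\section{Structural Properties of Value Function}\label{sec:struct}
We place all policies on one probability space. Let $A_1,A_2,\ldots$ be i.i.d.\ copies of $A$, and under every policy let $A_k$ be the size of the $k$th \emph{admitted} batch. Let $N_n=\sum_{m<n}u_m\varsigma_m$ count admissions. Let $\mathcal G_{n,k}$ be the $\sigma$-field generated by $J_0$, the triples $(S_m,\varsigma_m,J_{m+1})$ with $m<n$, and $A_1,\ldots,A_k$. In this section, a policy is a $\{0,1\}$-valued process $u$ such that
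\begin{equation}\label{eq:adm}
\{N_n=k,\ u_n=a\}\in\mathcal G_{n,k}\qquad\text{for all }n,k,a.
\end{equation}
Every deterministic Markov policy gives such a process. Conversely, under \eqref{eq:adm}, $u_n$ is a function of what has been observed, and $A_{N_n+1}$ is a copy of $A$ independent of these observations and of the environment. The optimal costs are therefore unchanged.

Write $\vee$ for maximum and $\wedge$ for minimum. For policies $u,u'$ with counts $N,N'$, define
\[
u^\vee_n=\begin{cases}u_n,&N_n>N'_n,\\ u'_n,&N_n<N'_n,\\ u_n\vee u'_n,&N_n=N'_n,\end{cases}
\qquad u^\wedge_n=u_n+u'_n-u^\vee_n .
\]

\begin{lemma}\label{lem:swap}
The processes $u^\vee$ and $u^\wedge$ are policies, with counts $N\vee N'$ and $N\wedge N'$. Let $x'\le x$. Let $X$ and $X^\wedge$ be the backlogs under $u$ and $u^\wedge$ from $x$, and let $X'$ and $X^\vee$ be those under $u'$ and $u^\vee$ from $x'$. Then on every sample path and for all $n$,
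\begin{equation}\label{eq:swap}
c(X^\vee_n,J_n)+c(X^\wedge_n,J_n)\le c(X_n,J_n)+c(X'_n,J_n).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Counts grow by $0$ or $1$ per slot, so the claim about counts follows by induction. The event $\{N_n\vee N'_n=k,\ u^\vee_n=a\}$ is the union of
\[
\{N_n=k,\,u_n=a,\,N'_n<k\},\quad\{N'_n=k,\,u'_n=a,\,N_n<k\},\quad\{N_n=N'_n=k,\,u_n\vee u'_n=a\}.
\]
For $u^\wedge$, replace $<$ by $>$ and $\vee$ by $\wedge$. By \eqref{eq:adm}, $\{N_n<k\}$ and $\{N_n\le k\}$ lie in $\mathcal G_{n,k}$, and hence so does $\{N_n>k\}$. The same is true of $N'$. Thus both processes satisfy \eqref{eq:adm}.

For each of the four systems, put $Y_n=A_1+\cdots+A_{N_n}$ and $Z_n=Y_n-X_n$, with the corresponding superscript. Then $Y^\vee=Y\vee Y'$ and $Y^\wedge=Y\wedge Y'$, and \eqref{eq:dyn} becomes
\[
Z_{n+1}=\min(Y_n,Z_n+S_n),\qquad Z_0=-X_0 .
\]
By induction, $Z^\wedge=Z\wedge Z'$ and $Z^\vee\ge Z\vee Z'$. Therefore
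\[
X^\wedge_n=(Y_n\wedge Y'_n)-(Z_n\wedge Z'_n),\qquad X^\vee_n\le(Y_n\vee Y'_n)-(Z_n\vee Z'_n).
\]
The two right sides lie between $X_n$ and $X'_n$, and their sum is $X_n+X'_n$. Since $c(\cdot,J_n)$ is convex and non-decreasing, \eqref{eq:swap} follows.
\end{IEEEproof}

The next lemma is the main inequality. Its lower bound does not vanish as $\alpha\uparrow1$.

\begin{lemma}\label{lem:mono}
Let $\alpha\in(0,1]$, $p(j)>0$, $x'\le x$ and $\lambda\le\lambda'$. Then
\begin{equation}\label{eq:mono}
g^\alpha_{\lambda'}(x',j)-g^\alpha_\lambda(x,j)\ge(\lambda'-\lambda)\max\big(1-\alpha,\ \epsilon^{x+\bar A}\big).
\end{equation}
For $\alpha<1$, this holds with $\epsilon=0$ when (H2) is not assumed.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:dpe}, it suffices to treat $\alpha<1$. Let $\mathcal E$ be the event that $\varsigma_0=1$ and that each of the next $x+\bar A$ blocks of $L$ slots has no arrival and some slot with $S_n\ge1$. Then $\PP_j(\mathcal E)\ge p(j)\epsilon^{x+\bar A}$. Without (H2), take $\mathcal E=\emptyset$. Define the stopping time $\zeta=1+(x+\bar A)L$ on $\mathcal E$, and $\zeta=\infty$ otherwise.

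For $y\le x$, let $\Phi^a_\lambda(y)$ be the infimum of the expected discounted cost incurred before $\zeta$, over policies started at $(y,j)$ with first action $a$. On $\mathcal E$, every such policy has $X_\zeta=0$. So the optimal infinite-horizon cost with first action $a$ equals
\[
\Phi^a_\lambda(y)+\E_j\big[\alpha^\zeta V^\alpha(0,J_\zeta);\,\mathcal E\big],
\]
and the infimum is attained by acting optimally from slot $1$ on. The second term does not depend on $a$. Hence $\Phi^0_\lambda(y)-\Phi^1_\lambda(y)=p(j)g^\alpha_\lambda(y,j)$.

Let $u$ attain $\Phi^1_\lambda(x)$ and let $u'$ attain $\Phi^0_{\lambda'}(x')$. Then $u^\vee_0=1$ and $u^\wedge_0=0$. Use $u^\vee$ from $x'$ with tax $\lambda'$, and $u^\wedge$ from $x$ with tax $\lambda$. With $\Delta_n=(N_n-N'_n)^+$, we have
\[
\varsigma_n(u^\vee_n-u'_n)=\varsigma_n(u_n-u^\wedge_n)=\Delta_{n+1}-\Delta_n .
\]
Adding the taxes to \eqref{eq:swap} gives
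\[
\Phi^1_{\lambda'}(x')+\Phi^0_\lambda(x)\le\Phi^1_\lambda(x)+\Phi^0_{\lambda'}(x')-(\lambda'-\lambda)\E_j\Gamma,
\qquad\Gamma=\sum_{n<\zeta}\alpha^n(\Delta_{n+1}-\Delta_n).
\]
Here $\Delta_0=0$ and $\Delta_1=\varsigma_0$. On $\mathcal E$, the only arrival before $\zeta$ is in slot $0$, so $\Gamma=1$. Off $\mathcal E$, summation by parts gives $\Gamma=(1-\alpha)\sum_{n\ge1}\alpha^{n-1}\Delta_n\ge(1-\alpha)\varsigma_0$. Thus $\E_j\Gamma\ge p(j)\max(1-\alpha,\epsilon^{x+\bar A})$. Rearranging and dividing by $p(j)$ proves \eqref{eq:mono}.
\end{IEEEproof}

\section{Threshold Behavior of Optimal Policy}\label{sec:thr}
Inequality \eqref{eq:mono} controls the thresholds of all environment states at once.

\begin{lemma}\label{lem:thr}
Under either cost criterion, there are thresholds $t_\lambda(j)\in\{-1,0,\ldots,\infty\}$ such that it is optimal to accept in a decision state $(x,j)$ exactly when $x\le t_\lambda(j)$. Each $t_\lambda(j)$ is non-decreasing in $\lambda$. For the average cost, $t_\lambda(j)<M(1+\lambda^+/C)$.
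\end{lemma}
\begin{IEEEproof}
Taking $\lambda'=\lambda$ in \eqref{eq:mono} shows that $\{x:g^\alpha_\lambda(x,j)>0\}$ is an initial segment of the non-negative integers. Taking $x'=x$ shows that it grows with $\lambda$. The bound follows from \eqref{eq:coerc}.
\end{IEEEproof}

\section{Whittle Indexability}\label{sec:ind}
\begin{theorem}\label{th:obl}
Consider the model of Section~\ref{sec:model}, with oblivious jamming and costs satisfying (H1).
\begin{itemize}
\item[(a)] For every $\alpha\in(0,1)$, the discounted problem is indexable, and its index $W^\alpha(x,j)$ is non-decreasing in $x$.
\item[(b)] If (H2) also holds, the average cost problem is indexable. Its index is non-decreasing in $x$ and satisfies
\[
W(x,j)=\lim_{\alpha\uparrow1}W^\alpha(x,j)\ge C\max(1,\lfloor x/M\rfloor).
\]
For each $\lambda$, the rule that accepts exactly when $W(x,j)<\lambda$ minimizes the average of \eqref{eq:cost}. Its excess expected cost over $T$ slots is bounded uniformly in $T$.
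\end{itemize}
\end{theorem}
\begin{IEEEproof}
For $\alpha<1$, $V^\alpha$ is Lipschitz in $\lambda$ with constant $1/(1-\alpha)$, so $g^\alpha_\lambda(x,j)$ is continuous in $\lambda$. For $\alpha=1$, continuity is part of Lemma~\ref{lem:dpe}. By \eqref{eq:mono} with $x'=x$, the difference quotients of $\lambda\mapsto g^\alpha_\lambda(x,j)$ are bounded below by a positive constant. This function is therefore an increasing bijection of $\mathbb R$, and its zero is the index. The index is non-decreasing in $x$ because $g^\alpha_\lambda$ is non-increasing in $x$.

If $\lambda<W(x,j)<\lambda'$, then $g_\lambda(x,j)<0<g_{\lambda'}(x,j)$. The same inequalities hold for $\alpha$ near $1$, so $W^\alpha(x,j)\to W(x,j)$. The lower bound follows from \eqref{eq:coerc}. The stated rule is greedy, so Lemma~\ref{lem:dpe} gives the last two claims.
\end{IEEEproof}

The first example in Section~\ref{sec:model} gives \cite[Theorem 2]{chine} for $p\in(0,1)$, now without a load condition. The other two examples give indexability with multiple jammed channels and multiple arrivals per slot.

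\section{Whittle Index Computation}\label{sec:comp}
We consider the average cost.

\subsection{Finite Environments}
Let $\mathcal J$ be finite and let $U$ be a finite set of decision states. In \eqref{eq:dpe}, take $\alpha=1$, replace $g^+$ by $g\ind_U$, and impose $V(0,\cdot)=0$. For every large $b$, the equations at levels $0,\ldots,b$ form a square linear system in $\eta$ and the values of $V$ at those levels. The uniqueness argument of Lemma~\ref{lem:dpe}, with $u=u'=\ind_U$, shows that it is nonsingular. The resulting advantage $g^U_\lambda(x,j)$ is affine in $\lambda$.

By Theorem~\ref{th:obl}, the distinct index values form a sequence $0<\lambda_1<\lambda_2<\cdots$, and the sets $U_k=\{W\le\lambda_k\}$ are finite. Put $\lambda_0=0$ and $U_0=\emptyset$.

\begin{proposition}\label{prop:alg}
For each decision state $(x,j)\notin U_k$, the function $\lambda\mapsto g^{U_k}_\lambda(x,j)$ has a unique root. This root is at least $\lambda_{k+1}$, with equality if and only if $W(x,j)=\lambda_{k+1}$.
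\end{proposition}
\begin{IEEEproof}
For $\lambda\in[\lambda_k,\lambda_{k+1}]$, accepting on $U_k$ is greedy, so $g^{U_k}_\lambda=g_\lambda$. By \eqref{eq:mono}, the slope is positive. The value at $\lambda_{k+1}$ has the sign of $\lambda_{k+1}-W(x,j)\le0$.
\end{IEEEproof}

This justifies the adaptive-greedy scheme of \cite{nino} for our model. Given $U_k$, compute the root at the lowest level outside $U_k$ for each $j$ with $p(j)>0$. Since $W$ is non-decreasing in $x$, the smallest of these roots is $\lambda_{k+1}$. To obtain $U_{k+1}$, add successive levels for each $j$ as long as their root equals $\lambda_{k+1}$.

\subsection{Memoryless Jamming}
Let $\mathcal J$ be a single point, $A\equiv1$, $c(x)=Cx$ and $p\in(0,1)$. Let $S_0$ be independent of $\varsigma_0$, with generating function $s(z)=\sum_ks_kz^k$ and $0<s_0<1$. In the notation of \cite{chine},
\[
s(z)=q(1-r+rz)^M+(1-q)(1-r'+r'z)^M .
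\]
Put $\psi(z)=p(1-z)s(z)-z(1-s(z))$, and define the power series
\[
\omega(z)=\sum_x\omega_xz^x=\frac{s(z)}{\psi(z)},\qquad\nu(z)=\sum_x\nu_xz^x=(1-s(z))\,\omega(z).
\]

\begin{proposition}\label{prop:closed}
For every $t\ge0$,
\[
W(t)=C\Big[\frac{\omega_t}{\nu_t}\Big(1+\sum_{x<t}\nu_x\Big)-\sum_{x<t}\omega_x\Big].
\]
With the per-slot tax of \cite{chine}, the index is $pW(t)$.
\end{proposition}
\begin{IEEEproof}
Fix $\lambda=W(t)$. Let $d(x)=V_\lambda(x+1)-V_\lambda(x)$ and $h(x)=\E\,d((x-S_0)^+)=\lambda-g_\lambda(x)$. Then $h$ is non-decreasing and $h(t)=\lambda$. Taking differences in \eqref{eq:dpe} gives
\[
d(x)=C+\sum_{k\le x}s_kd(x-k)+p\,e(x),\qquad0\le x\le t,
\]
where $e(x)=h(x+1)-h(x)$ for $x<t$, and $e(t)=0$. Put $f(x)=d(x+1)-d(x)$ for $x<t$. Then $e(x)=\sum_{k\le x}s_kf(x-k)$ for $x<t$. As $s_0>0$, we can define $f(t)$ so that this also holds at $x=t$. Modulo $z^{t+1}$, the generating functions satisfy
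\[
(1-z)\hat d=d(0)+z\hat f,\qquad\hat e=s\hat f,\qquad(1-s)\hat d=\frac{C}{1-z}+p\hat e .
\]
Eliminating $\hat d$ gives $\psi\hat f=(1-s)d(0)-C$, so $\hat e=d(0)\nu-C\omega$. In particular, $d(0)\nu_t=C\omega_t$. Next,
\[
\psi(z)=(1-z)\Big(ps_0-\sum_{k\ge1}\big[\PP(S_0\ge k)-ps_k\big]z^k\Big),
\]
and the square brackets are non-negative. Hence $\omega_t>0$, so $\nu_t\ne0$ and $d(0)=C\omega_t/\nu_t$. Substituting into $W(t)=h(t)=d(0)+\sum_{x<t}e(x)$ gives the formula.
\end{IEEEproof}

\section{Whittle Indexability Under Reactive Jamming}\label{sec:react}
We now let the jammer of a BS sense whether that BS is transmitting. We work in continuous time with the average cost. The jammer has an observed state $j\in\{1,\ldots,m\}$, where $m\ge2$. Its generator is $Q^0$ while the BS is empty and $Q^1$ while it is busy. We assume that $Q^0$ is irreducible, with stationary law $\pi$; the generator $Q^1$ is arbitrary. Users arrive singly at Poisson rate $p>0$. In state $j$, a busy BS completes service at rate $\mu_j>0$, and holding $x$ users costs $C_jx$ per unit time, with $C_j>0$. As in the simulations of \cite{chine}, a BS holds at most $B$ users. Each rejection, including one at level $B$, costs $\lambda$. The decision states are those with $x<B$.

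Put $g(x,j)=\lambda-V(x+1,j)+V(x,j)$ for $x<B$, and $g(B,j)^+=0$. The DPE is
\begin{equation}\label{eq:rdpe}
\eta=C_jx+p\lambda-p\,g(x,j)^+-\mu_j\ind\{x>0\}[V(x,j)-V(x-1,j)]+\big(Q^{x\wedge1}V(x,\cdot)\big)(j).
\end{equation}
The state $(0,1)$ is accessible from every state under every stationary policy. For a finite model with this property, the following facts are standard, after uniformization \cite[Sec.~7.4]{bertsekas}. The DPE has a unique solution with $V(0,1)=0$. Its $\eta$ is the optimal average cost, and greedy policies are optimal. The Poisson equation of each stationary policy also has a unique solution with this normalization. We again write $g_\lambda$ for the advantage, and define indexability as before.

Let $H_k(j)$ be the mean time for the jammer to reach $k$ from $j$ under $Q^0$, with $H_k(k)=0$. Then
\begin{equation}\label{eq:hit}
1+(Q^0H_k)(j)=\ind\{j=k\}/\pi_k .
\end{equation}
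For $j\ne k$ this is the first-step equation, and the case $j=k$ follows from $\pi Q^0=0$. Define
\[
\kappa_{jk}=1+(Q^1H_k)(j).
\]
Note that $\kappa_{kk}\ge1$. For $j\ne k$ we have $\kappa_{jk}=((Q^1-Q^0)H_k)(j)$. So a transmission of short duration $t$ in state $j$, on an otherwise silent channel, changes the mean time to reach $k$ by $\kappa_{jk}t+o(t)$.

\begin{theorem}\label{th:react}
The problem of this section is indexable for all $p$, $(\mu_i)$, $(C_i)$ and $B$ if and only if
\begin{equation}\label{eq:crit}
\kappa_{jk}\le0\qquad\text{for all }j\ne k .
\end{equation}
More precisely:
\begin{itemize}
\item[(a)] If $\kappa_{jk}\le\mu_j/\max_i\mu_i$ for all $j\ne k$, the problem is indexable for all $p$, $(C_i)$ and $B$.
\item[(b)] Suppose that $\kappa_{jk}>0$ for some $j\ne k$. Then there are $p$, $(\mu_i)$, $(C_i)$ and $\lambda_1<\lambda_2$ such that $g_{\lambda_1}(0,j)>0>g_{\lambda_2}(0,j)$ for all sufficiently large $B$. They can be chosen with $C_j=C_k$ and $\mu_j<\kappa_{jk}\mu_k$.
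\end{itemize}
\end{theorem}

We need two lemmas. Fix a stationary policy $u$, with $u(B,\cdot)=0$ and generator $\mathcal L$. Let $\theta$ be its throughput, and let $w$ solve $\mathcal Lw+\mu_j\ind\{x>0\}=\theta$ with $w(0,1)=0$. With $d(x,j)=w(x+1,j)-w(x,j)$ for $x<B$, this equation reads
\begin{equation}\label{eq:pois}
\theta=p\,u(x,j)d(x,j)+\mu_j\ind\{x>0\}[1-d(x-1,j)]+\big(Q^{x\wedge1}w(x,\cdot)\big)(j),
\end{equation}
where the first term is absent at $x=B$. The first lemma says that an extra user increases the expected number of future departures.

\begin{lemma}\label{lem:work}
Under the hypothesis of Theorem~\ref{th:react}(a), $d(x,j)>0$ for every stationary policy, every $x<B$ and every $j$.
\end{lemma}
\begin{IEEEproof}
Keep $u$ fixed and let the arrival rate increase from $0$ to $p$. The solution of \eqref{eq:pois} is unique throughout, so it varies continuously. At rate $0$ it is $\theta=0$ and $w(x,j)=x$, so $d\equiv1$. It therefore suffices to show that, at any arrival rate, $d\ge0$ everywhere implies $d>0$ everywhere.

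Suppose that $d\ge0$ and $d(x,j)=0$, with $x$ minimal. Then $(Q^1d(x,\cdot))(j)\ge0$. If $x\ge1$, subtracting \eqref{eq:pois} at $(x,j)$ from \eqref{eq:pois} at $(x+1,j)$ gives
\[
0=p\,u(x+1,j)d(x+1,j)+\mu_jd(x-1,j)+(Q^1d(x,\cdot))(j)>0,
\]
which is impossible.

So $x=0$. Put $f=w(0,\cdot)$ and $R_k=p\,u(0,k)d(0,k)\ge0$, and note that $R_j=0$. At level $0$, \eqref{eq:pois} says that $Q^0f=\theta-R$. Hence $\theta=\sum_k\pi_kR_k$. By \eqref{eq:hit} and irreducibility, $f+\sum_k\pi_kR_kH_k$ is constant. It follows that
\[
\theta-(Q^1f)(j)=\sum_{k\ne j}\pi_kR_k\kappa_{jk}\le\frac{\theta\mu_j}{\max_i\mu_i}<\mu_j .
\]
The last step uses $\theta<\max_i\mu_i$, which holds because the BS is empty for a positive fraction of time. On the other hand, $w(1,\cdot)=f+d(0,\cdot)$, so \eqref{eq:pois} at $(1,j)$ gives $\theta\ge\mu_j+(Q^1f)(j)$. This is a contradiction.
\end{IEEEproof}

The second lemma shows that a large cap has no effect. Let $c_0=\frac12\min_iC_i/\mu_i$ and $\pi_*=\min_i\pi_i$.

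\begin{lemma}\label{lem:cap}
The values $g_\lambda(0,j)$ are the same for all caps $B>|\lambda|/(c_0\pi_*)$.
\end{lemma}
\begin{IEEEproof}
Averaging \eqref{eq:rdpe} at level $0$ with respect to $\pi$ gives $p\sum_j\pi_jg(0,j)^+=p\lambda-\eta$. As $\eta\ge\min(0,p\lambda)$, we get $g(0,j)\le|\lambda|/\pi_*$. Let $(x,j)$ maximize $g(x,j)+c_0x$ over the decision states. If $x\ge1$, subtracting \eqref{eq:rdpe} at $(x,j)$ from \eqref{eq:rdpe} at $(x+1,j)$ gives
\[
0=C_j+p[g(x,j)^+-g(x+1,j)^+]+\mu_j[g(x,j)-g(x-1,j)]-(Q^1g(x,\cdot))(j)\ge C_j-\mu_jc_0>0 .
\]
Hence $x=0$, and $g(y,i)\le|\lambda|/\pi_*-c_0y$ in every decision state $(y,i)$, whatever the cap. If $B'>B>|\lambda|/(c_0\pi_*)$, the solution for cap $B'$ thus has $g(B,\cdot)<0$. Its restriction to levels $0,\ldots,B$ solves \eqref{eq:rdpe} for cap $B$, and uniqueness completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:react}]
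The equivalence follows from (a) and (b).

(a) For a deterministic stationary policy $u$, the solution $V^u_\lambda$ of the Poisson equation for the cost is affine in $\lambda$. Since $\mathcal Lx=pu-\mu_j\ind\{x>0\}$, we have $\mathcal L(x-w)+p(1-u)=p-\theta$. Hence $\partial V^u_\lambda/\partial\lambda=x-w$. The advantage $g^u_\lambda(x,j)$ computed from $V^u_\lambda$ therefore has slope $d(x,j)$, which is positive by Lemma~\ref{lem:work}.

The set of $\lambda$ for which $u$ is greedy with respect to $g^u_\lambda$ is a closed interval, possibly empty, and $g_\lambda=g^u_\lambda$ on it. These finitely many intervals cover $\mathbb R$. So $g_\lambda(x,j)$ is continuous and piecewise affine in $\lambda$, with finitely many pieces, all of positive slope. This proves indexability.

(b) We choose the parameters first and then let the jammer move slowly relative to the queue.

\emph{Step 1: parameters.} Write $\kappa=\kappa_{jk}$, $\tau_0=1/\pi_k$ and $\tau_1=\kappa_{kk}\ge1$. For $\lambda>0$, define
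\[
G(\lambda)=\max_{t\in\{0,1,\ldots\}}\frac{\lambda t-t(t+1)/2}{\tau_0+\tau_1t}.
\]
The maximum is attained at some $t\le2\lambda$. Moreover,
\[
\frac{\lambda}{\tau_1}-G(\lambda)=\min_t\frac{\lambda\tau_0/\tau_1+t(t+1)/2}{\tau_0+\tau_1t}
\]
is of order $\sqrt\lambda$ as $\lambda\to\infty$. Choose $\lambda_1$ with $\kappa(\lambda_1/\tau_1-G(\lambda_1))>1$. Then choose $r\in(0,\kappa/\tau_1)$ so close to $\kappa/\tau_1$ that
\[
\Psi(\lambda)=\lambda r-\kappa G(\lambda)-1
\]
is positive at $\lambda_1$. Since $\Psi(\lambda)/\lambda\to r-\kappa/\tau_1<0$, there is $\lambda_2>\lambda_1$ with $\Psi(\lambda_2)<0$.

Set $p=1$, $\mu_j=r$, and $\mu_i=1$ for $i\ne j$. Set $C_j=C_k=1$. For every other $i$, choose $C_i>0$ with $C_i\ge\lambda-\kappa_{ik}G(\lambda)$ at both $\lambda_1$ and $\lambda_2$. Fix $B>\lambda_2/(c_0\pi_*)$; then $B>2\lambda_2$. Finally, run the jammer with generators $\delta Q^0$ and $\delta Q^1$, where $\delta>0$ is small. This does not change $\pi$.

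\emph{Step 2: an identity for the average cost.} Let $v$ be the stationary law of a deterministic stationary policy $u$. Put $\beta_i=\sum_{x\ge1}v(x,i)$ and $y_i=\sum_xx\,v(x,i)\ge\beta_i$. The admission rate equals the departure rate, so the average cost is $\lambda-\mathcal R$, where $\mathcal R=\sum_i(\lambda\mu_i\beta_i-C_iy_i)$. The balance equations for the jammer are
\begin{equation}\label{eq:bal}
\sum_i\big[v(0,i)Q^0(i,i')+\beta_iQ^1(i,i')\big]=0\qquad\text{for all }i'.
\end{equation}
Multiply by $H_k(i')$, sum over $i'$, and add the total mass $1$. By \eqref{eq:hit}, this gives $1=\tau_0v(0,k)+\tau_1\beta_k+\sum_{i\ne k}\kappa_{ik}\beta_i$. With $G=G(\lambda)$, we obtain
\begin{equation}\label{eq:split}
\mathcal R-G=\big[\lambda\beta_k-y_k-G(\tau_0v(0,k)+\tau_1\beta_k)\big]+\sum_{i\ne k}\big[(\lambda\mu_i-\kappa_{ik}G)\beta_i-C_iy_i\big].
\end{equation}

\emph{Step 3: the slow limit.} There are finitely many policies, so along some sequence $\delta\downarrow0$ all their stationary laws converge. Each limit, again denoted $v$, satisfies \eqref{eq:bal} and \eqref{eq:split}. It also satisfies the birth--death balance equations $u(x,i)v(x,i)=\mu_iv(x+1,i)$.

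We claim that $v(0,i)>0$ for all $i$. If $v(0,i')=0$, then $\beta_{i'}=0$, and \eqref{eq:bal} forces $v(0,i)=0$ whenever $Q^0(i,i')>0$. Irreducibility would then give $v=0$. This proves the claim. Consequently, $\beta_i>0$ if and only if $u(0,i)=1$.

Let $\lambda\in\{\lambda_1,\lambda_2\}$, and consider the terms of \eqref{eq:split} in the limit.
\begin{itemize}
\item If $t$ is the first level with $u(t,k)=0$, the first term equals $v(0,k)[\lambda t-t(t+1)/2-G(\tau_0+\tau_1t)]$. It is at most $0$, with equality for a maximizing $t$.
\item For $i\notin\{j,k\}$, the $i$th term is at most $0$, with equality if $u(0,i)=0$.
\item The $j$th term is at most $\beta_j\Psi(\lambda)$, with equality if $u(1,j)=0$.
\end{itemize}
These equality conditions can be met together, with either value of $u(0,j)$. At $\lambda_1$, therefore, some policy with $u(0,j)=1$ has $\mathcal R>G$, while all policies with $u(0,j)=0$ have $\mathcal R\le G$. At $\lambda_2$, all policies with $u(0,j)=1$ have $\mathcal R<G$, while some policy with $u(0,j)=0$ has $\mathcal R=G$.

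\emph{Step 4: conclusion.} These finitely many strict comparisons between policies persist for some $\delta>0$. Greedy policies are optimal, so $g_{\lambda_1}(0,j)>0>g_{\lambda_2}(0,j)$. By Lemma~\ref{lem:cap}, the same holds for every larger cap. Dividing \eqref{eq:rdpe} by $\delta$ restores the generators $Q^0$ and $Q^1$, replaces $p,\mu_i,C_i$ by $p/\delta,\mu_i/\delta,C_i/\delta$, and leaves $g$ unchanged. We still have $C_j=C_k$ and $\mu_j/\mu_k=r<\kappa$.
\end{IEEEproof}

Consider in particular an on--off jammer. As in \cite{chine}, the service rate is $r$ under jamming and $r'>r$ otherwise, and the holding cost is $Cx$ in both states. Bursts start at rate $a_0>0$ and end at rate $e_0>0$ when the BS is empty. When it is busy, these rates are $a_1\ge0$ and $e_1\ge0$.

\begin{corollary}\label{cor:two}
The on--off problem is indexable for all $p>0$, $0<r<r'$, $C>0$ and $B$ if and only if $e_1\ge e_0$.
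\end{corollary}
\begin{IEEEproof}
Let state $1$ be jammed and state $2$ be clear. Then $\kappa_{12}=1-e_1/e_0$ and $\kappa_{21}=1-a_1/a_0$. We always have $\kappa_{21}\le1=\mu_2/\max_i\mu_i$. If $e_1\ge e_0$, then $\kappa_{12}\le0$ and Theorem~\ref{th:react}(a) applies. Otherwise $0<\kappa_{12}\le1$, and Theorem~\ref{th:react}(b) gives a counterexample with $C_1=C_2$ and $\mu_1<\mu_2$.
\end{IEEEproof}

Thus a jammer that is merely triggered by transmissions ($a_1>a_0$ and $e_1=e_0$) never harms indexability. A jammer that gives up sooner on a silent channel can destroy it, even if $a_1=a_0$ and $e_1/e_0$ is arbitrarily close to $1$. Admitting a user during a burst then prolongs the burst. At a high tax, the BS prefers to reject that user in order to admit more users later.

\section{Conclusions and Future Work}\label{sec:con}
Under the hypotheses of Theorem~\ref{th:obl}, the memory of an oblivious jammer is no obstacle to Whittle indexability, and neither are multiple channels, batches or overload. In the reactive model of Section~\ref{sec:react}, indexability for all parameters is decided by the $m(m-1)$ inequalities \eqref{eq:crit}, which involve the jammer alone.

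These results concern the existence and computation of the index. We do not claim that the index policy is optimal for the coupled network. Two questions remain open. The first is indexability for a hidden jammer that can be observed only while the BS transmits. The second is the exact criterion for reactive jammers with three or more states when the holding cost rate must be the same in all states; for that case we have shown only that \eqref{eq:crit} is sufficient.

\begin{thebibliography}{99}
\bibitem{pirayesh} H. Pirayesh and H. Zeng, ``Jamming attacks and anti-jamming strategies in wireless networks: A comprehensive survey,'' \emph{IEEE Commun. Surveys Tuts.}, vol.~24, 2022.
\bibitem{whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.
\bibitem{chine} P. N. Chine, S. Jagtiani, M. R. Nalavade, and G. S. Kasbekar, ``User association in the presence of jamming in wireless networks using the Whittle index,'' arXiv:2507.04968, 2025.
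\bibitem{review} J. Ni\~no-Mora, ``Markovian restless bandits and index policies: A review,'' arXiv:2601.13045.
\bibitem{nino} J. Ni\~no-Mora, ``Dynamic allocation indices for restless projects and queueing admission control: A polyhedral approach,'' \emph{Math. Program.}, vol.~93, pp.~361--413, 2002.
\bibitem{ps} V. S. Borkar and S. Pattathil, ``Whittle indexability in egalitarian processor sharing systems,'' arXiv:1707.02440, 2017.
\bibitem{chadaga} S. Chadaga and E. Modiano, ``Load balancing with partial queue information: Threshold optimality and indexability,'' arXiv:2609.28219, 2026.
\bibitem{opp} V. S. Borkar, G. S. Kasbekar, S. Pattathil, and P. Y. Shetty, ``Opportunistic scheduling as restless bandits,'' arXiv:1706.09778, 2017.
\bibitem{duran} S. Duran, U. Ayesta, and I. M. Verloop, ``On the Whittle index of Markov modulated restless bandits,'' \emph{Queueing Syst.}, vol.~102, 2022.
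\bibitem{johansen} S. G. Johansen and S. Stidham, ``Control of arrivals to a stochastic input--output system,'' \emph{Adv. Appl. Probab.}, vol.~12, 1980.
\bibitem{helm} W. E. Helm and K.-H. Waldmann, ``Optimal control of arrivals to multiserver queues in a random environment,'' \emph{J. Appl. Probab.}, vol.~21, 1984.
\bibitem{koole} G. Koole, ``Monotonicity in Markov reward and decision chains: Theory and applications,'' \emph{Found. Trends Stoch. Syst.}, vol.~1, pp.~1--76, 2006.
\bibitem{cil} E. B. \c{C}il, E. L. \"Ormeci, and F. Karaesmen, ``Effects of system parameters on the optimal policy structure in a class of queueing control problems,'' \emph{Queueing Syst.}, vol.~61, 2009.
\bibitem{topkis} D. M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, pp.~305--321, 1978.
\bibitem{hajek} B. Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, pp.~543--556, 1985.
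\bibitem{altman} E. Altman, B. Gaujal, and A. Hordijk, ``Admission control in stochastic event graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.
\bibitem{singh} S. K. Singh, V. S. Borkar, and G. S. Kasbekar, ``User association in dense mmWave networks as restless bandits,'' arXiv:2107.09153, 2021.
\bibitem{nalavade} M. R. Nalavade, G. S. Kasbekar, and V. S. Borkar, ``Whittle index based user association in dense millimeter wave networks,'' arXiv:2403.09279, 2024.
\bibitem{puterman} M. L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.
\bibitem{bertsekas} D. P. Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol.~I, 3rd ed. Athena Scientific, 2005.
\end{thebibliography}
\end{document}
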